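\documentclass[11pt]{article}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A second-moment proof of the rates of convergence of M-type smoothing splines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
M-type smoothing splines with a convex, possibly non-smooth loss converge at the least-squares rates, by a theorem of Kalogridis. The most direct existing route to such results passes through symmetrization and the contraction principle. We give a short, self-contained proof whose only probabilistic tools are the variance of a sum and Markov's inequality. The idea is to replace the integral of the monotone score function by a dyadic lower Riemann sum. This reduces the problem to a geometric series of the linear terms that occur in least-squares theory. The proof gives the full theorem under weaker assumptions: the errors need only be pairwise independent, the score may have unbounded increments and the smoothing parameter may decay faster. Derivatives, super-convergence, auxiliary scale estimates and random designs each take a few more lines.
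\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that at fixed points $t_1, \ldots, t_n \in [0,1]$ we observe
\begin{equation}
\label{eq:model}
Y_i = f_o(t_i) + \epsilon_i, \quad (i = 1, \ldots, n).
\end{equation}
The errors are identically distributed and, throughout this paper, pairwise independent. For some integer $m \geq 1$ the unknown $f_o$ lies in the Sobolev space $\W^{m,2} = \W^{m,2}([0,1])$ of functions $f$ for which $f, \ldots, f^{(m-1)}$ are absolutely continuous and $f^{(m)}$ is square-integrable. Given a convex loss $\rho$ and $\lambda > 0$, an M-type smoothing spline \citep{Huber:1979} is any minimizer $\widehat{f}_n$ over $\W^{m,2}$ of
\begin{equation}
\label{eq:objective}
L_n(f) = \frac{1}{n} \sum_{i=1}^n \rho\left(Y_i - f(t_i)\right) + \lambda \int_0^1 |f^{(m)}(x)|^2 dx.
\end{equation}
Least-squares, Huber, quantile and expectile smoothing splines are all of this form.

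The asymptotic study of these estimators began with \citet{Cox:1983}, who treated smooth losses. Lipschitz losses were covered by \citet{vandeGeer:2002} and losses with a Lipschitz derivative by \citet{Shang:2010}, while \citet{Eg:2009} examined the absolute loss. The main theorem of \citet[Theorem 2]{Kalogridis:2020} gives the least-squares error bound $O_P(\lambda + (n\lambda^{1/(2m)})^{-1})$ for general convex losses, in a norm that also controls the derivatives.

The difficulty in such a theorem is that the linearization of a non-smooth loss leaves a nonlinear random remainder, which has to be controlled uniformly over an infinite-dimensional ball. The simplest treatment known to us is that of \citet{Kalogridis:2026}, who works with random designs in a general reproducing kernel Hilbert space. There the remainder is symmetrized and then bounded through the contraction principle of \citet{Ledoux:1991}. For Lipschitz losses these two tools are standard, see, e.g., \citep{Chinot:2018}.

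We show that for smoothing splines neither tool is needed, and neither are covering numbers, exponential inequalities or eigenfunction expansions. The remainder is the integral of a monotone function, so it is at least as large as a lower Riemann sum. With dyadic nodes this costs only a constant factor in the mean. Each term of the Riemann sum is \emph{linear} in a truncation of $f_o - f$, and is therefore bounded by the same variance calculation that already handles the linear part of the loss. The resulting bounds form a geometric series.

Several ingredients are borrowed. The weighted norms and the reproducing kernel bound for linear sums are those of \citet{Eg:2006, Eg:2009}. The integral form of the remainder is familiar from \citet{Knight:1998}, and the principle that it only needs a lower bound is central to \citet{Mendelson:2018}. Localization by convexity appears in \citet{vandeGeer:2002}. Cutting a Sobolev function at dyadic levels is Maz'ya's truncation method from the theory of Sobolev inequalities, see \citep{Bakry:1995, Hajlasz:2001}. Our contribution is to combine these truncations with the monotonicity of the score so as to remove the empirical process step.

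\section{Main results: existence and rates of convergence}
\label{sec:main}

Let $\langle \cdot, \cdot \rangle_2$ and $\|\cdot\|_2$ be the inner product and norm of $\mathcal{L}^2([0,1])$. For $\lambda \in (0,1]$ put $h = \lambda^{1/(2m)}$ and define Hilbert norms on $\W^{m,2}$ and $\W^{1,2}$, respectively, by
\begin{equation*}
\|g\|_{m,\lambda}^2 = \|g\|_2^2 + \lambda \|g^{(m)}\|_2^2, \qquad |v|_h^2 = \|v\|_2^2 + h^2 \|v'\|_2^2 .
\end{equation*}
The results are stated in the first norm. The second, whose inner product we write as $\langle \cdot, \cdot \rangle_h$, is useful because truncating a function does not increase it. We need the textbook embedding and interpolation inequalities
\begin{gather}
\label{eq:embed}
\|v\|_\infty \leq (2/h)^{1/2} |v|_h, \\
\label{eq:interp}
|g|_h \leq c_m \|g\|_{m,\lambda}, \qquad h^j \|g^{(j)}\|_2 \leq c_m \|g\|_{m,\lambda} \quad (0 \leq j \leq m),
\end{gather}
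where $c_m$ depends only on $m$ \citep[see][Chapter 13]{Eg:2009}. Their short proofs are recalled in the appendix, which contains all the proofs of this section.

Existence of the estimator is a finite-dimensional matter. The next statement includes Theorem~1 of \citet{Kalogridis:2020}.

\begin{theorem}
\label{thm:exist}
Let $\rho: \mathbb{R} \to \mathbb{R}$ be lower semicontinuous with $\rho(x) \to \infty$ as $|x| \to \infty$. Then $L_n$ attains its minimum on $\W^{m,2}$.
\end{theorem}

For the rates of convergence we list the conditions of \citet{Kalogridis:2020}, keeping their labels.

\begin{itemize}
\item[(A1)] $\rho: \mathbb{R} \to \mathbb{R}$ is convex and, for each $x$, $\psi(x)$ is a subgradient of $\rho$ at $x$.
\item[(A2)] For some $\kappa > 0$ and $M_1 < \infty$, $|\psi(x) - \psi(y)| \leq M_1$ whenever $|x - y| < \kappa$.
\item[(A3)] For some $M_2 < \infty$, $\E\{|\psi(\epsilon_1 + s) - \psi(\epsilon_1)|^2\} \leq M_2 |s|$ for all $s$ near zero.
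\item[(A4)] $\psi(\epsilon_1)$ has mean zero and variance at most $\tau^2 < \infty$, and $\E\{\psi(\epsilon_1 + s)\} = \xi s + o(s)$ as $s \to 0$, with $\xi > 0$.
\item[(A5)] For some $M_3 < \infty$, every $n \geq 2$ and every absolutely continuous $v$,
\begin{equation*}
\left| \frac{1}{n} \sum_{i=1}^n v(t_i) - \int_0^1 v(t)\, dt \right| \leq \frac{M_3}{n} \int_0^1 |v'(t)|\, dt.
\end{equation*}
\end{itemize}

We shall not use (A2), and the second example below shows that omitting it admits further losses.

Example 1 (Absolute loss). Let $\psi = \sign$ and let the distribution function $F$ of the errors satisfy $F(0) = 1/2$ and $0 < F'(0) < \infty$. Then (A1)--(A4) hold with $\xi = 2F'(0)$, however heavy the tails of $F$.

Example 2 (Quartic loss). The loss $\rho(x) = x^4$ violates (A2). It satisfies (A1), (A3) and (A4) whenever $\E\{\epsilon_1^3\} = 0$ and $0 < \E\{\epsilon_1^6\} < \infty$.

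\begin{theorem}
\label{thm:main}
Let (A1) and (A3)--(A5) hold, and let $\lambda \to 0$ and $n \lambda^{1/m} \to \infty$. Then M-type smoothing splines exist, and every sequence $\widehat{f}_n$ of them satisfies
\begin{equation*}
\|\widehat{f}_n - f_o\|_{m,\lambda}^2 = O_P\left( \lambda + (n \lambda^{1/(2m)})^{-1} \right).
\end{equation*}
\end{theorem}

Theorem 2 of \citet{Kalogridis:2020} asserts this bound for some sequence of minimizers, given independent errors, (A1)--(A5), $\lambda \to 0$ and $n \lambda^{3/(2m) - 1/(4m^2)} \to \infty$. Since $3/(2m) - 1/(4m^2) > 1/m$ for all $m \geq 1$, it is a special case of Theorem~\ref{thm:main}. Our proof bounds all minimizers at once by a single random variable, so it does not matter how $\widehat{f}_n$ is selected.

Theorem~\ref{thm:main} follows by convexity from the next inequality, which says that near $f_o$ the empirical loss is bounded below as if it were a least-squares loss.

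\begin{prop}
\label{prop:key}
Let (A1) and (A3)--(A5) hold. There are constants $a, C > 0$ with the following property. For all $n \geq 2$ and $h \in [1/n, 1]$ there is a random variable $V \geq 0$ with $\E\{V\} \leq C (nh)^{-1/2}$ such that
\begin{equation}
\label{eq:key}
\frac{1}{n} \sum_{i=1}^n \left\{ \rho(\epsilon_i + g(t_i)) - \rho(\epsilon_i) \right\} \geq \frac{\xi}{8} \|g\|_2^2 - V |g|_h
\end{equation}
simultaneously for all $g \in \W^{1,2}$ with $\|g\|_\infty \leq a$.
\end{prop}

The two corollaries of \citet{Kalogridis:2020} also hold under the present conditions. The first gives the optimal rates of \citet{Stone:1982} for $f_o$ and its derivatives, and the second is the super-convergence property.

\begin{cor}
\label{cor:deriv}
Let (A1) and (A3)--(A5) hold and take $\lambda \asymp n^{-2m/(2m+1)}$. Then, for $0 \leq j \leq m$,
\begin{equation*}
\|\widehat{f}_n^{(j)} - f_o^{(j)}\|_2^2 = O_P\left( n^{-2(m-j)/(2m+1)} \right).
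\end{equation*}
\end{cor}

\begin{cor}
\label{cor:super}
In the setting of Theorem~\ref{thm:main}, let $f_o \in \W^{2m,2}$ and let $f_o^{(m)}, \ldots, f_o^{(2m-1)}$ vanish at $0$ and $1$. Then
\begin{equation*}
\|\widehat{f}_n - f_o\|_{m,\lambda}^2 = O_P\left( \lambda^2 + (n \lambda^{1/(2m)})^{-1} \right).
\end{equation*}
\end{cor}

Next, let $\widehat{\sigma} > 0$ be an auxiliary scale estimate and let $\widehat{f}_{n,\widehat{\sigma}}$ minimize \eqref{eq:objective} with $\rho(\cdot/\widehat{\sigma})$ in place of $\rho$. We use the following conditions.

\begin{itemize}
\item[(B1)] $\rho$ is convex, $\psi = \rho'$ is Lipschitz, and for each $\eta > 0$ there is an $M_\eta < \infty$ with $\sup_x |\psi(tx) - \psi(sx)| \leq M_\eta |t - s|$ for all $s, t > \eta$.
\item[(B2)] For some $\sigma > 0$, $\widehat{\sigma} - \sigma = O_P(n^{-m/(2m+1)})$ and $\psi(\cdot/\sigma)$ satisfies (A4).
\end{itemize}

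For bounded $\psi$ these follow from the conditions of Theorem 3 of \citet{Kalogridis:2020}. In that paper boundedness is regarded as a consequence of (B1). Because the unbounded score $\psi = \operatorname{arcsinh}$ also satisfies (B1), we have made the finite variance of $\psi(\epsilon_1/\sigma)$ a part of (B2).

\begin{theorem}
\label{thm:scale}
Let (B1), (B2) and (A5) hold, and let $\lambda \to 0$ and $n\lambda^{1/m} \to \infty$. Then every sequence $\widehat{f}_{n,\widehat{\sigma}}$ satisfies the bound of Theorem~\ref{thm:main}.
\end{theorem}

Finally, the design may be random, as in Theorem 4 of \citet{Kalogridis:2020}.

\begin{itemize}
\item[(A5$'$)] The design points $T_1, \ldots, T_n$ are drawn independently of each other and of the errors from a density $w$ on $[0,1]$ with $w \geq b > 0$.
\end{itemize}

\begin{theorem}
\label{thm:random}
Theorem~\ref{thm:main} remains true when (A5) is replaced by (A5$'$).
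\end{theorem}

\section{Concluding remarks}
\label{sec:conclusion}

The joint law of the errors enters the proof of Theorem~\ref{thm:main} only through the variance calculation \eqref{eq:variance}, so dependence is easy to accommodate. Suppose that instead of pairwise independence there is a constant $\Gamma$ with $\sum_j |\Cov(\chi(\epsilon_i), \chi(\epsilon_j))| \leq \Gamma \Var(\chi(\epsilon_1))$ for all $i$ and all square-integrable $\chi(\epsilon_1)$. Then the bound in \eqref{eq:variance} is multiplied by $\Gamma$ and the theorem stands. For example, $q$-dependent errors qualify with $\Gamma = 2q + 1$. Symmetrization, by contrast, relies on joint independence.

The argument does make use of the dimension of the design. Truncation preserves only one derivative, and one square-integrable derivative makes point evaluation continuous only on the line. For thin-plate splines and general kernels, the contraction method of \citet{Kalogridis:2026} therefore has the wider reach.

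\section*{Appendix: Proofs of the results}

\begin{proof}[Proof of \eqref{eq:embed} and \eqref{eq:interp}]
For all $x, y \in [0,1]$ we have $v(x)^2 \leq v(y)^2 + 2\|v\|_2 \|v'\|_2 \leq v(y)^2 + |v|_h^2/h$. Integrating over $y$ gives \eqref{eq:embed}.

If $p$ is the Taylor polynomial of $g$ of degree $m-1$ at zero, then $\|(g-p)^{(j)}\|_2 \leq \|g^{(m)}\|_2$ for $0 \leq j \leq m$. Also $\|p^{(j)}\|_2 \leq C_m \|p\|_2$, as these polynomials form a finite-dimensional space. Hence $\|g^{(j)}\|_2^2 \leq C_m' (\|g\|_2^2 + \|g^{(m)}\|_2^2)$. Rescaled to an interval $I$ of length $\ell$, this reads $\ell^{2j} \int_I |g^{(j)}|^2 \leq C_m' \int_I (g^2 + \ell^{2m} |g^{(m)}|^2)$. Summing over a partition of $[0,1]$ into intervals of a common length $\ell \in [h/2, h]$ gives the second bound in \eqref{eq:interp}. The first follows from the cases $j = 0, 1$ after enlarging $c_m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
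We use the projection argument of \citet{Kimeldorf:1971}. By Taylor's formula, $f(t_i) = p(t_i) + \langle k_i, f^{(m)} \rangle_2$, where $p$ is the Taylor polynomial of $f$ of degree $m-1$ at zero and $k_i \in \mathcal{L}^2([0,1])$ does not depend on $f$. Keep $p$ and project $f^{(m)}$ onto $N = \operatorname{span}\{k_1, \ldots, k_n\}$. This preserves every $f(t_i)$ and does not increase the penalty. It therefore suffices to minimize $n^{-1} \sum_i \rho(Y_i - z_i) + \lambda \|u\|_2^2$ over the pairs $(z, u) = ((f(t_i))_{i \leq n}, f^{(m)})$ with $f^{(m)} \in N$. These pairs form a linear subspace of the finite-dimensional space $\mathbb{R}^n \times N$. The function is lower semicontinuous and, as $\rho$ is bounded below, tends to infinity with $(z,u)$. Hence it attains its minimum.
\end{proof}

The following lemma is the usual least-squares estimate for a linear sum.

\begin{lemma}
\label{lem:linear}
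Let (A5) hold, $n \geq 2$ and $h \in [1/n, 1]$. Let $Z_1, \ldots, Z_n$ be uncorrelated with common mean $\mu$ and $\E\{Z_i^2\} \leq \nu^2$. Then there is a random variable $U \geq 0$ with $\E\{U\} \leq (\sqrt{2} + M_3)\, \nu\, (nh)^{-1/2}$ and
\begin{equation*}
\left| \frac{1}{n} \sum_{i=1}^n Z_i v(t_i) - \mu \int_0^1 v(t)\, dt \right| \leq U |v|_h \quad \text{for all } v \in \W^{1,2}.
\end{equation*}
\end{lemma}

\begin{proof}
By \eqref{eq:embed} and the Riesz representation theorem, $v(t) = \langle K_t, v \rangle_h$ for some $K_t \in \W^{1,2}$ with $|K_t|_h^2 \leq 2/h$. The random function $S = n^{-1} \sum_i (Z_i - \mu) K_{t_i}$ satisfies
\begin{equation}
\label{eq:variance}
\E\{|S|_h^2\} = \frac{1}{n^2} \sum_{i=1}^n \Var(Z_i)\, |K_{t_i}|_h^2 \leq \frac{2\nu^2}{nh}.
\end{equation}
The difference to be bounded equals $\langle S, v \rangle_h + \mu \{ n^{-1} \sum_i v(t_i) - \int_0^1 v \}$. By (A5), $|\mu| \leq \nu$ and $\int_0^1 |v'| \leq |v|_h/h$, we may take $U = |S|_h + M_3 \nu/(nh)$. The bound on $\E\{U\}$ follows from \eqref{eq:variance} and $nh \geq 1$.
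\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Put $Z_i(s) = \psi(\epsilon_i + s) - \psi(\epsilon_i)$, a nondecreasing function of $s$ that vanishes at zero. By (A3) and (A4) we can fix $a > 0$ such that
\begin{equation}
\label{eq:moments}
\E\{Z_i(s)^2\} \leq M_2 |s| \quad \text{and} \quad \E\{Z_i(s)\}/s \geq \xi/2, \qquad (0 < |s| \leq a).
\end{equation}
Let $\delta$ range over $\pm a/2, \pm a/4, \pm a/8, \ldots$ The intervals $I_\delta = \{s : 1 < s/\delta \leq 2\}$ partition $[-a,a] \setminus \{0\}$. Define the truncations
\begin{equation*}
\phi_\delta(u) = \int_0^u \mathbf{1}\{s \in I_\delta\}\, ds.
\end{equation*}
Each $\phi_\delta$ is $1$-Lipschitz, with $\phi_\delta(0) = 0$ and $\delta \phi_\delta \geq 0$. On $I_\delta$ we have $|Z_i(s)| \geq |Z_i(\delta)|$ and $|\delta| \geq |s|/2$. Since $sZ_i(s) \geq 0$, it follows that for $|u| \leq a$
\begin{gather}
\label{eq:riemann}
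\rho(\epsilon_i + u) - \rho(\epsilon_i) = \psi(\epsilon_i) u + \int_0^u Z_i(s)\, ds \geq \psi(\epsilon_i) u + \sum_\delta Z_i(\delta) \phi_\delta(u), \\
\label{eq:square}
\sum_\delta \delta \phi_\delta(u) \geq \int_0^u \frac{s}{2}\, ds = \frac{u^2}{4}.
\end{gather}
Both series have nonnegative terms, so they may be rearranged and integrated freely.

Let $U_0$ be the variable that Lemma~\ref{lem:linear} provides for $(\psi(\epsilon_i))_{i \leq n}$, and $U_\delta$ the one for $(Z_i(\delta))_{i \leq n}$. Then $V = U_0 + \sum_\delta U_\delta$ satisfies
\begin{equation*}
\E\{V\} \leq \frac{\sqrt{2} + M_3}{(nh)^{1/2}} \Big( \tau + 2 \sum_{k=1}^\infty (M_2 a 2^{-k})^{1/2} \Big) = \frac{C}{(nh)^{1/2}}.
\end{equation*}

Now take any $g \in \W^{1,2}$ with $\|g\|_\infty \leq a$. The function $v = \phi_\delta \circ g$ is absolutely continuous, with $|v| \leq |g|$ and $|v'| \leq |g'|$ almost everywhere, so $|v|_h \leq |g|_h$. Lemma~\ref{lem:linear}, (A4) and \eqref{eq:moments} thus give
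\begin{align*}
\frac{1}{n} \sum_{i=1}^n \psi(\epsilon_i) g(t_i) &\geq - U_0 |g|_h, \\
\frac{1}{n} \sum_{i=1}^n Z_i(\delta) \phi_\delta(g(t_i)) &\geq \frac{\xi}{2} \int_0^1 \delta \phi_\delta(g(t))\, dt - U_\delta |g|_h.
\end{align*}
Sum the second inequality over $\delta$ and add the first. Applying \eqref{eq:riemann} on the left and \eqref{eq:square} on the right yields \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By (A4), $\psi$ takes both positive and negative values. The convex function $\rho$ therefore tends to infinity in both directions, and minimizers exist by Theorem~\ref{thm:exist}.

The limit conditions say that $h \to 0$ and $nh^2 \to \infty$, so Proposition~\ref{prop:key} applies for large $n$. Put
\begin{equation*}
c = \min(\xi/8, 1), \qquad r = \frac{a (h/2)^{1/2}}{c_m}, \qquad R = \frac{c_m V + 2 \lambda^{1/2} \|f_o^{(m)}\|_2}{c}.
\end{equation*}
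If $\|g\|_{m,\lambda} \leq r$, then $\|g\|_\infty \leq a$ by \eqref{eq:embed} and \eqref{eq:interp}. For such $g$, \eqref{eq:key}, \eqref{eq:interp} and the Schwarz inequality give
\begin{align}
L_n(f_o - g) - L_n(f_o) &\geq \frac{\xi}{8} \|g\|_2^2 - V |g|_h + \lambda \|g^{(m)}\|_2^2 - 2 \lambda \langle f_o^{(m)}, g^{(m)} \rangle_2 \nonumber \\
\label{eq:basic}
&\geq c\, \|g\|_{m,\lambda} \left( \|g\|_{m,\lambda} - R \right).
\end{align}
Let $\widehat{f}_n$ be any minimizer, and choose $\theta \in (0,1]$ so that $g = \theta (f_o - \widehat{f}_n)$ has norm $\min(\|\widehat{f}_n - f_o\|_{m,\lambda}, r)$. Since $f_o - g$ lies on the segment from $f_o$ to $\widehat{f}_n$, convexity gives $L_n(f_o - g) \leq L_n(f_o)$. By \eqref{eq:basic},
\begin{equation*}
\min\left( \|\widehat{f}_n - f_o\|_{m,\lambda},\, r \right) \leq R.
\end{equation*}
By Markov's inequality $R = O_P((nh)^{-1/2} + h^m)$, so $R/r = O_P((nh^2)^{-1/2} + h^{m-1/2}) = o_P(1)$. With probability tending to one we therefore have $R < r$, and then every minimizer satisfies $\|\widehat{f}_n - f_o\|_{m,\lambda}^2 \leq R^2 = O_P((nh)^{-1} + \lambda)$.
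\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:deriv} and \ref{cor:super}]
In Corollary~\ref{cor:deriv} we have $h \asymp n^{-1/(2m+1)}$, so $nh^2 \to \infty$ and Theorem~\ref{thm:main} gives $\|\widehat{f}_n - f_o\|_{m,\lambda} = O_P(h^m)$. Now apply \eqref{eq:interp}.

In Corollary~\ref{cor:super}, $m$ integrations by parts give $|\langle f_o^{(m)}, g^{(m)} \rangle_2| = |\langle f_o^{(2m)}, g \rangle_2| \leq \|f_o^{(2m)}\|_2 \|g\|_{m,\lambda}$. Hence $\lambda^{1/2} \|f_o^{(m)}\|_2$ may be replaced by $\lambda \|f_o^{(2m)}\|_2$ in the definition of $R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scale}]
Write $\rho_\alpha(x) = \alpha \rho(x/\alpha)$, which has derivative $\psi(x/\alpha)$. As $\psi$ is Lipschitz, $\rho_\sigma$ satisfies (A3), and Proposition~\ref{prop:key} applies to it. We work on the event $\sigma/2 < \widehat{\sigma} < 2\sigma$, whose probability tends to one. By (B1) with $\eta = 1/(2\sigma)$, the function $\rho_{\widehat{\sigma}} - \rho_\sigma$ is Lipschitz with constant $\Delta = M_\eta |1/\widehat{\sigma} - 1/\sigma|$. Also, (A5) applied to $|g|$ gives $n^{-1} \sum_i |g(t_i)| \leq (1 + M_3) |g|_h$. Thus \eqref{eq:key} holds for $\rho_{\widehat{\sigma}}$ with $V' = V + (1 + M_3) \Delta$ in place of $V$.

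Multiplied by $\widehat{\sigma}$, the objective function has loss $\rho_{\widehat{\sigma}}$ and penalty $\widehat{\sigma} \lambda \|f^{(m)}\|_2^2$. It therefore satisfies \eqref{eq:basic} with $c = \min(\xi/8, \sigma/2)$ and $R = (c_m V' + 4 \sigma \lambda^{1/2} \|f_o^{(m)}\|_2)/c$. Since $n^{-m/(2m+1)} \leq \max\{(nh)^{-1/2}, h^m\}$ for every $h$, (B2) shows that again $R = O_P((nh)^{-1/2} + h^m)$. We conclude as in Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Lemma~\ref{lem:linear} was applied only to variables of the form $Z_i = \chi(\epsilon_i)$. For these, the $Z_i K_{T_i}$ are identically distributed, pairwise independent random elements of $\W^{1,2}$. Hence $S = n^{-1} \sum_i ( Z_i K_{T_i} - \E\{Z_i K_{T_i}\} )$ satisfies $\E\{|S|_h^2\} \leq 2\nu^2/(nh)$, and
\begin{equation*}
\langle S, v \rangle_h = \frac{1}{n} \sum_{i=1}^n Z_i v(T_i) - \mu \int_0^1 v(t) w(t)\, dt.
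\end{equation*}
So the lemma holds with $w(t)\,dt$ in place of $dt$, $U = |S|_h$ and $M_3 = 0$. The proof of Proposition~\ref{prop:key} then gives \eqref{eq:key} with $\int_0^1 g^2 w \geq b \|g\|_2^2$ in place of $\|g\|_2^2$. The proof of Theorem~\ref{thm:main} applies with $c = \min(b\xi/8, 1)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bakry et al.(1995)]{Bakry:1995}
Bakry, D., Coulhon, T., Ledoux, M. and Saloff-Coste, L. (1995). Sobolev inequalities in disguise. \emph{Indiana Univ. Math. J.} 44, 1033--1074.

\bibitem[Chinot et al.(2018)]{Chinot:2018}
Chinot, G., Lecu\'e, G. and Lerasle, M. (2018). Statistical learning with Lipschitz and convex loss functions. arXiv:1810.01090.

\bibitem[Cox(1983)]{Cox:1983}
Cox, D.D. (1983). Asymptotics for M-type smoothing splines. \emph{Ann. Statist.} 11, 530--551.

\bibitem[Eggermont and LaRiccia(2006)]{Eg:2006}
Eggermont, P.P.B. and LaRiccia, V.N. (2006). Uniform error bounds for smoothing splines. In \emph{High Dimensional Probability}, IMS Lecture Notes Monogr. Ser. 51, 220--237.

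\bibitem[Eggermont and LaRiccia(2009)]{Eg:2009}
Eggermont, P.P.B. and LaRiccia, V.N. (2009). \emph{Maximum Penalized Likelihood Estimation, Volume II: Regression}. Springer, New York.

\bibitem[Haj{\l}asz(2001)]{Hajlasz:2001}
Haj{\l}asz, P. (2001). Sobolev inequalities, truncation method, and John domains. In \emph{Papers on Analysis}, Rep. Univ. Jyv\"askyl\"a 83, 109--126.

\bibitem[Huber(1979)]{Huber:1979}
Huber, P.J. (1979). Robust smoothing. In \emph{Robustness in Statistics}, 33--47. Academic Press, New York.

\bibitem[Kalogridis(2020)]{Kalogridis:2020}
Kalogridis, I. (2020). Asymptotics for M-type smoothing splines with non-smooth objective functions. arXiv:2002.04898. Statements are quoted from the revised version.

\bibitem[Kalogridis(2026)]{Kalogridis:2026}
Kalogridis, I. (2026). Generalized nonparametric regression in reproducing kernel Hilbert spaces: Consistency and rates of convergence. arXiv:2606.22993.

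\bibitem[Kimeldorf and Wahba(1971)]{Kimeldorf:1971}
Kimeldorf, G. and Wahba, G. (1971). Some results on Tchebycheffian spline functions. \emph{J. Math. Anal. Appl.} 33, 82--95.

\bibitem[Knight(1998)]{Knight:1998}
Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. \emph{Ann. Statist.} 26, 755--770.

\bibitem[Ledoux and Talagrand(1991)]{Ledoux:1991}
Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer, Berlin.

\bibitem[Mendelson(2018)]{Mendelson:2018}
Mendelson, S. (2018). Learning without concentration for general loss functions. \emph{Probab. Theory Related Fields} 171, 459--502.

\bibitem[Shang(2010)]{Shang:2010}
Shang, Z. (2010). Convergence rate and Bahadur type representation of general smoothing spline M-estimates. \emph{Electron. J. Statist.} 4, 1411--1442.

\bibitem[Stone(1982)]{Stone:1982}
Stone, C.J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10, 1040--1053.

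\bibitem[van de Geer(2002)]{vandeGeer:2002}
van de Geer, S. (2002). M-estimation using penalties or sieves. \emph{J. Statist. Plann. Inference} 108, 55--69.

\end{thebibliography}

\end{document}
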